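\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\y{\mathbf{y}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\inte{\operatorname{int}}

\begin{document}
\title{Lower bounds for the truncated K-moment problem\\ in two or more variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K\subseteq\R^n$ be the closure of a nonempty open set. Blekherman and Lasserre showed that a sequence is in the interior of the cone of truncated $\K$-moment sequences exactly when a maximum entropy program has a finite value. The maximizer, a polynomial $p$, certifies this. We prove lower bounds for their test, for every fixed such $\K$ with $n\geq2$. For all large $d$ there is an interior sequence of degree $2d$, rational and of bit size polynomial in $d$, within $2^{-2^{cd}}$ of the boundary. For a fixed reference measure with a continuous positive density, every $p$ that achieves half of the optimal value then has a coefficient of size at least $2^{2^{cd}}$. On the cube with Lebesgue measure we give a doubly exponential upper bound, which becomes singly exponential for $n=1$. We also prove a hardness result that applies to all exact tests. With the degree as part of the input, infeasibility of second-order cone programs, and hence PosSLP, reduces in polynomial time to membership in the interior of the moment cone. For $\K=\R^n$, $n\geq 2$, it also reduces to the existence of a representing measure. The lower bounds come from encoding a conic program in a finite set of rational points of the plane.
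{\bf Subject class:} 44A60 14P10 90C25 68Q17
\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^n$ be the closure of a nonempty open set. The truncated $\K$-moment problem asks whether a finite sequence $\y=(y_\alpha)$ can be written as
\[y_\alpha\,=\,\int_\K x^\alpha\,d\sigma(x),\qquad |\alpha|\leq 2d,\]
with $\sigma$ a positive Borel measure. Such sequences form a convex cone $\cR_{2d}(\K)$. We study the cost of deciding exactly whether a rational sequence lies in the interior of this cone, when $\K$ is fixed and $d$ grows.

{\bf Background:} On an interval the question is settled by the signs of Hankel determinants (see \cite{curto}), and so in polynomial time. For arbitrary $n$, Blekherman and Lasserre \cite{bl} proved that $\y\in\inte\cR_{2d}(\K)$ if and only if
\begin{equation}\label{entropy}
f^*(\y)\,:=\,\sup_{\deg p\leq 2d}\{\la p,\y\ra-f(p)\}\,<\,\infty,\qquad f(p):=\int_\K e^{p/w}\,d\mu .
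\end{equation}
For compact $\K$, one takes $w=1$ and a reference measure $\mu$ on $\K$. For unbounded $\K$ they homogenize and use a reference measure on the corresponding compact subset of the sphere $\mathbb S^n$. In affine coordinates this amounts to $w=(1+|x|^2)^d$, with $\mu$ the image of that measure under central projection. In the interior the supremum is attained, and the maximizer $p$ gives a representing density, which is $e^p$ when $\K$ is compact. The function $f^*$ is a barrier for the cone.

The program (\ref{entropy}) has only as many unknowns as there are moments, and the difficulty identified in \cite{bl} is the evaluation of integrals, which is milder in dimensions two and three. One may therefore hope for a polynomial-time version of the test when $n$ is fixed. The dual problem supports this hope: for fixed $n$, nonnegativity of a rational polynomial on $\R^n$ or on a cube is decidable in polynomial time \cite{bpr}.

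The known obstructions do not apply to fixed $n$. Membership in the completely positive cone, a moment cone of degree two, is NP-hard when $n$ grows \cite{dg}. Henrion, Naldi and Safey El Din \cite{hns} study the complexity of the truncated moment problem through certificates of non-representability and upper bounds on their degrees. For maximum entropy programs, Singh and Vishnoi \cite{singh} and Leake and Vishnoi \cite{lv} bound the maximizer in terms of the inverse distance from $\y$ to the boundary, which leaves open how small this distance can be. Straszak and Vishnoi \cite{sv} construct finite supports of growing dimension for which the multipliers are singly exponential in the dimension.

Doubly exponential behavior is familiar in semidefinite programming, from Khachiyan's example of repeated squaring (see \cite{pk}). Tarasov and Vyalyi \cite{tv} showed that semidefinite feasibility is as hard as deciding whether an arithmetic circuit computes a positive integer. The latter problem is called PosSLP \cite{abkm} and is not known to lie even in NP. These constructions are free to choose their linear constraints. In our setting the cone is prescribed by $\K$ and $d$, and only the point $\y$ can be chosen.

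{\bf Contribution:} We show that both phenomena occur in the moment cone of every $\K$ as above, as soon as $n\geq2$. To our knowledge neither was known for any fixed number of variables.

First, for all large $d$ we construct a rational $\y\in\inte\cR_{2d}(\K)$, of bit size polynomial in $d$, at distance at most $2^{-2^{cd}}$ from the boundary. Here $c>0$ is an absolute constant. If the reference measure is fixed and has a continuous positive density, then $f^*(\y)\geq2^{cd}$, and the maximizer in (\ref{entropy}) has a coefficient with at least $2^{cd}$ binary digits before the point (Theorem \ref{thm-size}). So even for a square in the plane, and even if integration is free, the certificate of \cite{bl} cannot be written out in binary in polynomial time.

Second, infeasibility of second-order cone programs reduces in polynomial time to membership in $\inte\cR_{2d}(\K)$ (Theorem \ref{thm-hard}). Hence no exact test for the interior runs in polynomial time unless PosSLP is in P. When $\K=\R^n$, $n\geq2$, the same holds for the truncated moment problem itself (Theorem \ref{thm-Rn}).

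Third, for the cube with Lebesgue measure, the maximizer is at most doubly exponential, and at most singly exponential when $n=1$ (Theorem \ref{thm-upper}). For fixed $n\geq2$ and inputs of polynomial bit size, the worst case of $\log\log\|p\|$ thus lies between $cd$ and $O(d^n\log d)$. We do not close this gap, and we make no attempt to optimize $c$. The hardness results concern exact decisions and do not exclude fast approximate tests.

The construction is geometric. We put atoms on an arrangement of $d-4$ lines, so that a nonnegative polynomial vanishing at the atoms restricts to each line as a fixed square times a constant or a quadratic. The crossings that carry no atom impose linear equations on these factors, and this simulates a conic program. Sixteen further atoms exclude the polynomials that vanish on all the lines. They are what moves $\y$ into the interior when the program is infeasible.

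Some ingredients have well-known precedents. Faces of cones of nonnegative polynomials on curves are described through their real zeros in \cite{bbs}. Lemma \ref{lem-glue} is a quantitative analogue, for lines, of Scheiderer's extension of nonnegative functions from curves \cite{scheiderer}. The last step adds a large multiple of a sum of two squares with nondegenerate zeros, which is Hilbert's device (see \cite{reznick}).

\section{Notation, definitions and the encoding theorem}\label{sec-encoding}

For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients, and let $\la q,\y\ra=\sum q_\alpha y_\alpha$. Let $\cP_{2d}(\K)$ be the cone of polynomials of degree at most $2d$ that are nonnegative on $\K$. It is the dual cone of $\cR_{2d}(\K)$, so
\begin{equation}\label{delta}
\y\in\inte\cR_{2d}(\K)\iff\delta(\y):=\min\{\la q,\y\ra: q\in\cP_{2d}(\K),\ \|q\|=1\}>0 .
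\end{equation}
In that case $\delta(\y)$ is the distance from $\y$ to the boundary in the maximum norm.

We call a quantity \emph{moderate} if its absolute value is at most $2^{d^C}$ for an absolute constant $C$. A rational number is \emph{short} if its numerator and denominator are moderate. By Cramer's rule, a solvable linear system of size polynomial in $d$, with a matrix of short rationals and a moderate right-hand side, has a moderate solution.

A \emph{conic system} $S$ consists of nonnegative real variables, two of which are named $\lambda$ and $\eta$, and constraints of the forms
\[\xi''=\xi+\xi'\qquad\mbox{and}\qquad \xi''\geq\sqrt{\xi^2+\xi'^2}.\]
A variable may be repeated in a constraint. The \emph{size} of $S$ is the number of variables plus the number of constraints.

Further constraints can be expressed with auxiliary variables. The constraint $\xi=\xi+\xi$ gives the constant $0$. Repeated doubling and slack variables give homogeneous linear equations and inequalities with integer coefficients, at a cost polynomial in their bit size. The inequality $\xi\xi'\geq\xi''^2$ holds if and only if $\xi+\xi'\geq\sqrt{\chi^2+(2\xi'')^2}$ for some $\chi\geq|\xi-\xi'|$. In every solution, the auxiliary variables are at most the largest original variable times a factor exponential in the bit size of the constraint.

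A \emph{network} consists of nodes and links. Each node $i$ is either \emph{constant} ($e_i=0$) or \emph{quadratic} ($e_i=1$), and lies on at most four links. Each link $\ell$ joins an ordered pair of distinct nodes $i,i'$, and has a rational position $\tau_\ell\in[0,1]$ and a rational weight $a_\ell>0$. The positions are pairwise distinct. A \emph{solution} is a family of polynomials $r_i\in\R[s]$, of degree at most $2e_i$ and nonnegative on $[0,1]$, such that
\begin{equation}\label{link}
r_i(\tau_\ell)\,=\,a_\ell^2\,r_{i'}(\tau_\ell)\qquad\mbox{for every link }\ell .
\end{equation}

Our lines will be tangents to the parabola $4x_2=x_1^2$. Put
\[\Lambda_\tau(x):=\tau^2-\tau x_1+x_2,\qquad J(x):=1+|x|^2,\qquad H:=\Lambda_2\Lambda_3\cdots\Lambda_7 .\]
Given distinct $\tau_1,\dots,\tau_m$, write $L_j=\Lambda_{\tau_j}$ and $\Gamma=L_1\cdots L_m$. The line $L_j=0$ is parametrized by $\gamma_j(s)=(s+\tau_j,s\tau_j)$, and
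\begin{equation}\label{restrict}
\Lambda_\tau(\gamma_j(s))\,=\,(\tau-\tau_j)(\tau-s).
\end{equation}
Lines $j$ and $l$ cross at $\gamma_j(\tau_l)=\gamma_l(\tau_j)$. No two are parallel and no three are concurrent.

Given also a graph $G$ on $\{1,\dots,m\}$, let $\Gamma_j$ be the product of the $L_l$ with $l\neq j$ not adjacent to $j$. Polynomials $F_1,\dots,F_m\in\C[x_1,x_2]$ are \emph{compatible} if $\Gamma_j$ divides $F_j$ for all $j$, and if for each edge $jl$ there is $\omega\in\C$ with $|\omega|=1$ and $F_j-\omega F_l\in(L_j^2,L_l^2)$. We write $|F|^2$ for the real polynomial $F\overline F$.

We need three lemmas, whose proofs are in Section \ref{sec-lemmas}.

\begin{lemma}\label{lem-network}
From a conic system $S$ of size $k$ one can compute in polynomial time a network with $O(k)$ nodes and links, with weights in $\{1,\frac32,3\}$, and with positions in $[0,\frac34)$ whose denominators are $O(k)$. It has a constant node $o$, and a set $\Pi$ of $48$ constant nodes lying on one link each, such that:
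\begin{enumerate}
\item[(i)] If the only solution of $S$ with $\eta=0$ is zero, then the only solution of the network with $r_o=0$ is zero.
\item[(ii)] A solution of $S$ with all variables at most $A$ gives a solution of the network with $r_o=\eta$ and $r_i=\lambda$ for $i\in\Pi$, in which every $r_i$ is nonnegative on $\R$ and has norm $O(k^2A)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-sixteen}
Let $z_1,\dots,z_{16}$ be the points of $\{0,1,2,3\}\times\{5,6,7,8\}$. There are $\zeta_1,\dots,\zeta_{16}\in\Q^2$, a set $\Theta$ of $48$ rationals in $[\frac34,1]$, and $t_0>0$, such that the points $z_a(t)=z_a+t\zeta_a$ have the following properties for $0<t\leq t_0$.
\begin{enumerate}
\item[(i)] No nonzero polynomial of degree at most $8$ vanishes together with its gradient at all the $z_a(t)$.
\item[(ii)] The linear map that sends $b\in\R^\Theta$ to the values and gradients of $\sum_{\theta\in\Theta}b_\theta H/\Lambda_\theta$ at the $z_a(t)$ is invertible. Its inverse is bounded uniformly in $t$.
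\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-glue}
Let $m\geq3$, let $d=m+4$, and let $\tau_1,\dots,\tau_m$ be distinct short rationals. There is a moderate $B$ such that the following holds for every graph $G$ and all compatible $F_1,\dots,F_m$ of degree at most $d$. There is a real polynomial $v$ with $\|v\|\leq B\max_j\|F_j\|^2$ and
\begin{equation}\label{congruence}
\deg v\leq 2d,\qquad v\equiv|F_j|^2 \pmod{L_j^2}\quad\mbox{for all }j.
\end{equation}
Moreover, every real $v$ that satisfies (\ref{congruence}) obeys
\[v\,\geq\,-B\,\bigl(\|v\|+\max_j\|F_j\|^2\bigr)\,\Gamma^2J^4\qquad\mbox{on }\R^2 .\]
\end{lemma}

All of our lower bounds are derived from the next theorem.

\begin{thm}\label{thm-encode}
There are an absolute constant $C_0$ and an algorithm with the following properties. Given a conic system $S$ of size $k$ and an integer $d\geq C_0k$, it returns, in time polynomial in $d$, a set $Z$ of at most $d^2$ rational points of $\Omega=[-11,11]^2$ and a point $z^*\in Z$.
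\begin{enumerate}
\item[(a)] If the only solution of $S$ with $\eta=0$ is zero, then no nonzero $q\in\cP_{2d}(\Omega)$ vanishes on $Z$.
\item[(b)] For every solution of $S$ with $\lambda=1$ and all variables at most $2^d$, there is $q\in\cP_{2d}(\R^2)$ with $\|q\|=1$ and $\sum_{z\in Z}q(z)\leq2^{d^{C_0}}\eta$.
\item[(c)] There is a ternary form $W$ of degree $2d$ that is nonzero at $z^*$, and vanishes at every other point of $Z$ and at every other real projective zero of the homogenization of the polynomial $q$ in (b).
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the lines.} Take the network of Lemma \ref{lem-network}. Add isolated constant nodes until the total number of nodes and links is $m=d-4$. We call these added nodes, and the node $o$, \emph{marked}. Let $G$ be the graph whose vertices are the nodes and the links, each link being adjacent to its two ends. Let $\nu_j\leq4$ be the degree of the vertex $j$, and put $e_\ell=0$ for links.

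Each link already has a number $\tau_\ell$. Give the nodes of $\Pi$ the numbers in $\Theta$, and give the other nodes distinct unused short rationals in $[0,\frac34)$. This defines $m$ lines.

\emph{Step 2: the atoms.} For each vertex $j$ we choose $g_j\in\Q[s]$ of degree $5+\nu_j-e_j$ and put
\[h_j\,:=\,g_j\cdot(\Gamma_j\circ\gamma_j),\qquad\mbox{so that}\quad\deg h_j=d-e_j .\]
For a node, $g_j$ is monic with roots $2,3,\dots,6+\nu_j-e_j$. For a link $\ell$ with ends $i,i'$, we take $g_\ell=(s-\alpha)(s-\beta)(s-2)\cdots(s-6)$ and require
\begin{equation}\label{tune}
\left|\frac{h_\ell(\tau_i)}{h_i(\tau_\ell)}\right|\,=\,a_\ell\left|\frac{h_\ell(\tau_{i'})}{h_{i'}(\tau_\ell)}\right| .
\end{equation}
For $\beta\in[7,8]$, this prescribes a positive short rational value for
\[\frac{|\alpha-\tau_i|}{|\alpha-\tau_{i'}|}\cdot\frac{\beta-\tau_i}{\beta-\tau_{i'}}.\]
Each short $\beta$ thus determines a unique $\alpha$ strictly between $\tau_i$ and $\tau_{i'}$. It is a short rational, and $\beta\mapsto\alpha$ is injective. Hence one of the $m+1$ values $\beta=7,7+\frac1m,\dots,8$ gives $\alpha\notin\{\tau_1,\dots,\tau_m\}$, and we use that one. By (\ref{restrict}), every $h_j$ now has $d-e_j$ distinct short rational roots in $[0,10]$, and $h_j(\tau_l)\neq0$ whenever $l$ is adjacent to $j$.

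Let $M=2^{d^{C_1}}$, where the absolute integer $C_1$ is fixed in Step 5, and let $t=1/M$. The set $Z$ consists of
\begin{itemize}
\item the points $\gamma_j(s)$ with $h_j(s)=0$, for all $j$;
\item the points $\gamma_j(-1)$, for marked $j$;
\item the sixteen points $z_a(t)$.
\end{itemize}
Put $z^*=z_1(t)$. There are at most $m(d+1)+16\leq d^2$ points, and they are computable in polynomial time. They lie in the interior of $\Omega$. (For $j\in\Pi$ the roots of $h_j$ are at most $7$, and for the other $j$ we have $\tau_j<\frac34$.)

\emph{Step 3: proof of (a).} Let $q\in\cP_{2d}(\Omega)$ vanish on $Z$. Each root of $h_j$ is a local minimum and a zero of $q\circ\gamma_j$. Therefore
\begin{equation}\label{factor}
q\circ\gamma_j=h_j^2\,r_j,\qquad\deg r_j\leq2e_j,
\end{equation}
with $r_j\geq0$ on $[0,1]$, and $r_j=0$ for marked $j$. Evaluating $q$ at the crossing of two adjacent lines gives
\begin{equation}\label{cross}
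h_j(\tau_l)^2\,r_j(\tau_l)\,=\,h_l(\tau_j)^2\,r_l(\tau_j).
\end{equation}
For a link $\ell$ the polynomial $r_\ell$ is constant. Eliminating it from its two equations (\ref{cross}) and using (\ref{tune}) gives (\ref{link}). By Lemma \ref{lem-network}(i), $r_i=0$ for all nodes, and then $r_\ell=0$ for all links.

So $q$ vanishes on every line. Being nonnegative on $\Omega$, it has zero gradient along a segment of each line, whence $q=\Gamma^2R$ with $\deg R\leq8$. Near each $z_a(t)$ we have $\Gamma\neq0$, so $R$ has a local minimum with value zero there. Lemma \ref{lem-sixteen}(i) gives $R=0$.

\emph{Step 4: extending a solution off the lines.} Take a solution as in (b). Lemma \ref{lem-network}(ii) gives $r_i$ for the original nodes, and we set $r_i=0$ for the added ones. By (\ref{link}) and (\ref{tune}) there are constants $r_\ell\geq0$ such that (\ref{cross}) holds on every edge of $G$. All the $r_j$ have moderate norm and are nonnegative on $\R$. Write $r_j=|\rho_j|^2$, with $\rho_j\in\C[s]$ of degree at most $e_j$ and of moderate norm, taking $\rho_j=1$ for $j\in\Pi$.

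We look for compatible polynomials of the form
\[F_j\,=\,\Gamma_j\cdot\bigl(g_j(s)\rho_j(s)+L_j\,\kappa_j(s)\bigr),\qquad s=x_1-\tau_j,\quad\deg\kappa_j\leq4+\nu_j .\]
Then $\deg F_j\leq d$ and $F_j\circ\gamma_j=h_j\rho_j$. Let $jl$ be an edge, and use $L_j,L_l$ as affine coordinates. Modulo $(L_j^2,L_l^2)$, a polynomial is given by its coefficients of $1$, $L_j$, $L_l$ and $L_jL_l$. In $F_j$, the coefficients of $1$ and $L_l$ are fixed by $h_j\rho_j$. Those of $L_j$ and $L_jL_l$ can be prescribed freely through $\kappa_j(\tau_l)$ and $\kappa_j'(\tau_l)$, because $\Gamma_j$ is nonzero at the crossing. The same holds with $j$ and $l$ exchanged.

By (\ref{cross}), the constant coefficients of $F_j$ and $\omega F_l$ agree for some $\omega$ with $|\omega|=1$. We use $\kappa_j$ to match the coefficients of $L_j$ and $\kappa_l$ to match those of $L_l$, and we make both coefficients of $L_jL_l$ zero. Over all edges, this imposes $2\nu_j$ Hermite conditions on $\kappa_j$. They can be met because $2\nu_j-1\leq4+\nu_j$. We obtain a compatible family of moderate norm, and Lemma \ref{lem-glue} gives $v$ of moderate norm satisfying (\ref{congruence}).

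For $b\in\R^\Pi$, consider the polynomial
\[v_b\,:=\,v+\Gamma^2\sum_{j\in\Pi}b_j\,H/L_j .\]
It has degree at most $2d$, and $v_b\circ\gamma_j=h_j^2r_j$ for all $j$. We claim that it also satisfies (\ref{congruence}) for a compatible family. Let $j\in\Pi$ and let $l$ be its only neighbor, so that $\Gamma=\Gamma_jL_jL_l$. By (\ref{restrict}), $H\equiv c_jg_j(s)\pmod{L_j}$, where $c_j=(2-\tau_j)\cdots(7-\tau_j)\geq1$. Replace $F_j$ by
\[F_j+\frac{b_jc_j}{2}\,\Gamma L_l .\]
The added term has degree $m+1\leq d$ and is divisible by $\Gamma_j$ and by $L_l^2$, so compatibility is preserved. Modulo $L_j^2$, the replacement changes $|F_j|^2$ by
\[b_jc_j\,\Gamma L_l\,\Gamma_j\,g_j(s)\,\equiv\,b_j\,\Gamma^2H/L_j .\]
Since $\Gamma^2H/L_j$ is divisible by $L_i^2$ for all $i\neq j$, the claim follows.

\emph{Step 5: the sixteen zeros, and proof of (b).} Let
\[Q\,:=\,\prod_{i=0}^3(x_1-i)^2+\prod_{i=5}^8(x_2-i)^2 .\]
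Its real zeros are the $z_a$, its Hessian is positive definite there, and its leading form is $x_1^8+x_2^8$. Fix closed discs $D_a$ centered at the $z_a$, of radius at most $\frac14$, and $c_0>0$, such that $\nabla^2Q\succeq c_0I$ on the discs and $Q\geq c_0J^4$ outside them. On the discs we have $L_j\geq x_2-x_1^2/4\geq1$. So $v/\Gamma^2$ and its first two derivatives are moderate there.

Assume that $M$ is large enough that $t\leq t_0$ and $z_a(t)\in D_a$. By Lemma \ref{lem-sixteen}(ii) there is a unique $b$ for which
\[\Psi\,:=\,v_b/\Gamma^2+MQ\]
vanishes together with its gradient at all the $z_a(t)$. Since $Q$ and $\nabla Q$ vanish at $z_a$ and $Mt=1$, the value and gradient of $MQ$ at $z_a(t)$ are bounded by an absolute constant. Hence $b$ has a moderate bound that \emph{does not depend on $M$}. By Step 4 and Lemma \ref{lem-glue}, there is a moderate $B_1\geq1$, independent of $M$ and of the solution, such that
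\[v_b\geq-B_1\Gamma^2J^4\ \mbox{ on }\R^2,\qquad \nabla^2(v_b/\Gamma^2)\succeq-B_1I\ \mbox{ on the discs}.\]
We now fix $C_1$ so large that the assumptions above hold and $c_0M\geq2B_1$.

Put $\tilde q=v_b+M\Gamma^2Q$, which has degree at most $2d$. Then
\begin{equation}\label{outside}
\tilde q\,\geq\,\Gamma^2J^4\qquad\mbox{outside the discs}.
\end{equation}
On $D_a$ the function $\Psi$ is strictly convex, with a critical point of value zero at $z_a(t)$. So $\tilde q=\Gamma^2\Psi$ is nonnegative on $D_a$ and vanishes there only at $z_a(t)$. Thus $\tilde q\in\cP_{2d}(\R^2)$, and $\|\tilde q\|\geq\tilde q(0,1)\geq1$ by (\ref{outside}). As $\tilde q\circ\gamma_j=h_j^2r_j$, we get
\[\sum_{z\in Z}\tilde q(z)\,=\,h_o(-1)^2\,\eta .\]
Hence $q=\tilde q/\|\tilde q\|$ satisfies (b), once $C_0$ is large enough.

\emph{Step 6: proof of (c).} After homogenization, (\ref{outside}) extends by continuity to the line at infinity. So every real projective zero of $q$, like every point of $Z$, lies on one of the $m$ lines or is one of the $z_a(t)$. Multiply $\Gamma$ by fifteen affine functions that vanish at $z_2(t),\dots,z_{16}(t)$ respectively, but not at $z^*$. The product has degree $m+15\leq2d$, and we take $W$ to be its homogenization to degree $2d$.
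\end{proof}

\section{Consequences for Moment Cones}

Fix $n\geq2$ and a set $\K\subseteq\R^n$ that is the closure of a nonempty open set. From now on, $C$ and the constants in $O(\cdot)$ may depend on $n$, $\K$ and the reference measure.

Choose an open ball $U\subseteq\K$ and a rational invertible affine map $\phi$ with $\phi([-11,11]^n)\subset U$. Given $S$ and $d$, let $Z$ be the set of Theorem \ref{thm-encode}, let $T=\{0,\frac1{2d},\frac2{2d},\dots,1\}$, and put $X=\phi(Z\times T^{n-2})$. Let $\y(S,d)$ be the sequence of moments, up to degree $2d$, of the uniform probability measure on $X$. It is rational and computable in time polynomial in $d$. Theorem \ref{thm-encode} yields two facts.
\begin{enumerate}
\item[(A)] If the only solution of $S$ with $\eta=0$ is zero, then $\y(S,d)\in\inte\cR_{2d}(\K)$.
\item[(B)] For every solution with $\lambda=1$ and all variables at most $2^d$, there is $q\in\cP_{2d}(\R^n)$ with $\|q\|=1$ and $\la q,\y(S,d)\ra\leq2^{d^{O(1)}}\eta$.
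\end{enumerate}
For (A), let $q\in\cP_{2d}(\K)$ vanish on $X$. By (a), $q\circ\phi$ vanishes on $\R^2\times T^{n-2}$. Since $|T|>2d$, this forces $q=0$, and (\ref{delta}) applies. For (B), view the polynomial in (b) as a polynomial in $n$ variables, compose it with $\phi^{-1}$, and normalize. The composition changes its norm by a factor of at most $C^d$.

\subsection{The size of the maximum entropy certificate.}

Consider Khachiyan's system in homogeneous form:
\begin{equation}\label{chain}
2u_0=\lambda,\qquad u_{i+1}\lambda\geq u_i^2,\quad u_{i+1}\leq\lambda\qquad(0\leq i<N).
\end{equation}
With $\eta=u_N$, it is a conic system $S$ of size $O(N)$. If $\eta=0$, then $u_{N-1},\dots,u_0,\lambda$ vanish in turn, so the solution is zero. There is also the solution $\lambda=1$, $u_i=2^{-2^i}$. Take $N=\lfloor 4cd\rfloor$, where the absolute constant $c>0$ is small enough for Theorem \ref{thm-encode} to apply, and put $\y=\y(S,d)$. By (A) and (B), for large $d$ the sequence $\y$ is in the interior, and some $q\in\cP_{2d}(\R^n)$ satisfies
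\[\|q\|=1,\qquad\la q,\y\ra\,\leq\,\epsilon:=2^{-2^{3cd}} .\]

Now fix a reference measure with a continuous positive density, on $\K$ or on the corresponding compact subset of the sphere. In both cases the measure $\mu$ in (\ref{entropy}) has a density that is at most $C(1+|x|^2)^{-(n+1)/2}$ and is bounded away from zero on $U$. Put $y_w=\la w,\y\ra$, so that $1\leq y_w\leq C^d$.

We first bound $f^*(\y)$ from below. The Brudnyi--Ganzburg inequality \cite{bg} states that
\[\sup_V|q|\,\leq\,\left(\frac{4n\operatorname{vol}V}{\operatorname{vol}E}\right)^{\deg q}\sup_E|q|\]
for a convex body $V\subset\R^n$ and a subset $E\subseteq V$ of positive measure. Apply it with $V=[-R,R]^n$, $R\geq1$, and $E=V\cap\{q\leq\sqrt\epsilon\,w\}$. We have $\sup_Vq\geq C^{-d}$, because $\|q\|=1$, and $\sup_Eq\leq\sqrt\epsilon\,(1+nR^2)^d$. Hence $\operatorname{vol}E\leq CR^{n+1}\epsilon^{1/(4d)}$. Also $\mu(\K\setminus V)\leq C/R$. The choice $R=\epsilon^{-1/(4d(n+2))}$ gives
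\[I\,:=\,\int_\K e^{-q/(\epsilon w)}\,d\mu\,\leq\,\frac CR+\mu(\K)\,e^{-1/\sqrt\epsilon}\,=\,O\bigl(\epsilon^{1/(4d(n+2))}\bigr).\]
Taking $p=w\log(1/I)-q/\epsilon$ in (\ref{entropy}), we find that for large $d$
\begin{equation}\label{value}
f^*(\y)\,\geq\,y_w\log(1/I)-2\,\geq\,2^{2cd}\,y_w .
\end{equation}

Next we show that the objective grows only logarithmically with $\|p\|$. Let $p$ have degree at most $2d$, and let $A=\max_Xp/w$. Then $\la p,\y\ra\leq Ay_w$. On $U$, the function $p/w$ has Lipschitz constant at most $C^d\|p\|$. So $p/w\geq A-1$ on a ball in $U$ of radius $C^{-d}(1+\|p\|)^{-1}$. It follows that $f(p)\geq e^A/D$, where $D=C^d(1+\|p\|)^n$ with a larger $C$. Maximizing over $A$ gives
\[\la p,\y\ra-f(p)\,\leq\,Ay_w-e^A/D\,\leq\,y_w\log(y_wD).\]
If the left side is at least $\frac12f^*(\y)$, then (\ref{value}) gives $n\log(1+\|p\|)\geq2^{2cd-1}-O(d)$. Since $p$ has $O(d^n)$ coefficients, we arrive at the following statement.

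\begin{thm}\label{thm-size}
There is an absolute constant $c>0$ with the following property. Let $n\geq2$, let $\K\subseteq\R^n$ be the closure of a nonempty open set, and fix a reference measure with a continuous positive density. For all sufficiently large $d$ there is a sequence $\y\in\inte\cR_{2d}(\K)$ with $y_0=1$, rational and of bit size polynomial in $d$, such that:
\begin{enumerate}
\item[(i)] $\delta(\y)\leq2^{-2^{cd}}$;
\item[(ii)] $f^*(\y)\geq2^{cd}\la w,\y\ra\geq 2^{cd}$;
\item[(iii)] every $p$ of degree at most $2d$ with $\la p,\y\ra-f(p)\geq\frac12f^*(\y)$, and in particular the maximizer, has a coefficient of absolute value at least $2^{2^{cd}}$.
\end{enumerate}
\end{thm}

Part (i) also limits methods based on other barriers. Suppose that a step from $\y'$ to $\y''$ has length at most $\frac12$ in the local norm of a self-concordant barrier for the cone. Then $2\y''-\y'$ lies in the closed cone, so $\delta(\y'')\geq\frac12\delta(\y')$. Reaching $\y$ from a starting point $\y^0$ therefore takes at least $2^{cd}+\log_2\delta(\y^0)$ such steps.

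\subsection{The complexity of the interior test.}\label{sec-hard}

A second-order cone feasibility problem asks whether a rational linear system $A\xi=b$ has a solution in a given product of cones $\{\xi_0\geq(\xi_1^2+\dots+\xi_k^2)^{1/2}\}$. Split each cone into three-dimensional ones. Write each signed variable as $\xi^+-\xi^-$ in the equations, and use $\xi^++\xi^-$ in the cone constraints. We may then assume that all variables are nonnegative, that $A$ and $b$ are integral, and that the cone constraints are those of a conic system.

A nonempty set defined by weak quadratic inequalities with integer coefficients contains a point of norm at most $2^{2^N}$, where $N$ is a fixed polynomial in the bit size of the description \cite{br}. With this $N$, let $S$ consist of the cone constraints, the system (\ref{chain}), and
\[A\xi=\xi_*b,\qquad u_N\leq\xi_*\leq\lambda,\qquad\xi_i\leq\lambda\ \mbox{ for all }i,\qquad\eta=0,\]
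where $\xi_*$ and $\eta$ are new variables. This is a conic system of polynomial size.

A solution of $S$ with $\lambda=0$ is zero. In a solution with $\lambda>0$ we have $\xi_*>0$, and $\xi/\xi_*$ solves the original problem. So if that problem is infeasible, (A) applies. If it is feasible, multiplying a solution of norm at most $2^{2^N}$ by $\xi_*=2^{-2^N}$ gives a solution of $S$ with $\lambda=1$. For a suitable $d$, polynomial in the input size, Theorem \ref{thm-encode} applies and all variables of this solution, auxiliary ones included, are at most $2^d$. Then (B) holds with $\eta=0$, and $\y(S,d)$ is on the boundary.

For the link with PosSLP we use \cite[Theorem 3 and the proof of Theorem 4]{tv}. There, deciding a weak inequality between the values of two arithmetic circuits is reduced to deciding $V_1\geq V_2$, where $V_1,V_2$ are computed from $1$ by the operations $x+x'$ and $x^2/2$. Replacing each assignment by an inequality expresses $V_1$ and $V_2$ as minima of strictly feasible second-order cone programs. By conic duality, $V_1$ is also the attained maximum of such a program. So $V_1\geq V_2$ is a second-order cone feasibility problem. In particular, a circuit has a positive value if and only if an associated problem is infeasible.

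We record the outcome.

\begin{thm}\label{thm-hard}
Fix $n\geq2$ and a set $\K\subseteq\R^n$ that is the closure of a nonempty open set. Infeasibility of rational second-order cone programs has a polynomial-time many-one reduction to the following problem: given $d$ and a rational $\y$, decide whether $\y\in\inte\cR_{2d}(\K)$. In particular, this problem is PosSLP-hard. Both statements hold even if $\y$ is given as the moment sequence of the uniform measure on a list of rational points of $\K$.
\end{thm}

\subsection{Representing measures on $\R^n$.}

The sequences above always have a representing measure. When $\K=\R^2$, we can make its existence depend on the conic program by sending one atom to infinity.

Let $S$ and $d$ be as in Section \ref{sec-hard}, and let $Z$ and $z^*$ be given by Theorem \ref{thm-encode}. On ternary forms of degree $2d$, define $Y(F)=\sum_{z\in Z}F(1,z)$. Among $|Z|$ rational lines through $z^*$, choose a line $E$ that contains no other point of $Z$. Make a rational linear change of coordinates that takes $E$ to the line at infinity, and dehomogenize. Then $Y$ becomes a rational sequence $\y'$, computable in polynomial time.

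If the program is infeasible, then by (a) the functional $Y$ is positive on all nonzero nonnegative forms. So $\y'\in\inte\cR_{2d}(\R^2)$, and $\y'$ has a representing measure.

Suppose that the program is feasible and that $\y'$ has a representing measure. In the original coordinates this measure lives on the complement of $E$ in the projective plane. By (b) with $\eta=0$, it is concentrated on the projective zeros of $q$. The form $W$ of (c) vanishes at all such zeros outside $E$, so $Y(W)=0$. But $Y(W)=W(1,z^*)\neq0$, a contradiction.

For $n>2$, extend $\y'$ by setting to zero every moment that involves $x_3,\dots,x_n$. Any representing measure is then supported on $\R^2\times\{0\}$. This proves:

\begin{thm}\label{thm-Rn}
Fix $n\geq2$. Infeasibility of rational second-order cone programs has a polynomial-time many-one reduction to the following problem: given $d$ and a rational sequence $\y$ of degree $2d$, decide whether $\y$ has a representing measure on $\R^n$. In particular, this problem is PosSLP-hard.
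\end{thm}

\subsection{Upper bounds on the cube.}

We close with bounds in the other direction, obtained by standard arguments. Fix $n\geq1$, and let $\K=[0,1]^n$ with Lebesgue measure. Let $d\geq2$, and let $\y\in\inte\cR_{2d}(\K)$ have $y_0=1$ and rational entries with a common denominator at most $2^b$, where $b\geq1$. All entries of $\y$ lie in $[0,1]$.

The maximizer $p$ is controlled by $\delta(\y)$, as in \cite{singh,lv}. We have $f(p)=y_0=1$, and comparison with the zero polynomial gives $\la p,\y\ra\geq0$. Let $A=\max_\K p$ and $q=A-p\in\cP_{2d}(\K)$. Then $\delta(\y)\|q\|\leq\la q,\y\ra\leq A$. On $\K$, the polynomial $q$ has Lipschitz constant at most $2d\|q\|$ for the maximum norm, so $1=f(p)\geq e^{A-1}(1+2d\|q\|)^{-n}$. Therefore
\[\delta(\y)\|q\|\,\leq\,A\,\leq\,1+n\sqrt{2d\|q\|},\qquad\mbox{whence}\qquad\|p\|=O\bigl(d/\delta(\y)^2\bigr).\]

To bound $\delta(\y)$, consider the compact set $\{\la q,\y\ra:q\in\cP_{2d}(\K),\ \sum q_\alpha^2=1\}$. It is defined by a formula with one free variable and two blocks of quantifiers, of sizes $N=\binom{n+2d}{n}$ and $n$. The polynomials in the formula have degree at most $2d+1$ and integer coefficients of $O(b)$ bits. By \cite[Theorem 14.16]{bpr}, there is an equivalent quantifier-free formula whose polynomials have integer coefficients of $b\,d^{O(Nn)}$ bits. The least element of the set is a positive root of a nonzero one among them, and it is at most $\sqrt N\,\delta(\y)$. Cauchy's bound on roots gives $\log(1/\delta(\y))\leq b\,2^{O(d^n\log d)}$.

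When $n=1$, the Markov--Luk\'acs theorem writes each $q\in\cP_{2d}(\K)$ as $q_1^2+x(1-x)q_2^2$, with $\deg q_1\leq d$ and $\deg q_2\leq d-1$. The two associated Hankel matrices of $\y$ are positive definite, of order at most $d+1$, with entries in $[0,1]$ and determinant at least $2^{-b(d+1)}$. Their eigenvalues are thus at least $2^{-b(d+1)}(d+1)^{-d}$. Also $\|q\|$ is at most $2(d+1)$ times the sum of the squared coefficients of $q_1$ and $q_2$. Hence $\delta(\y)\geq2^{-b(d+1)-1}(d+1)^{-d-1}$.

\begin{thm}\label{thm-upper}
Fix $n\geq 1$, and let $\K=[0,1]^n$ with Lebesgue measure. Let $d\geq2$ and $b\geq1$. Let $\y\in\inte\cR_{2d}(\K)$ be rational, with $y_0=1$ and a common denominator at most $2^b$, and let $p$ be the maximizer in (\ref{entropy}). Then $\log(1/\delta(\y))$ and $\log(1+\|p\|)$ are at most $b\,2^{O(d^n\log d)}$. If $n=1$, they are $O(d(b+\log d))$.
\end{thm}

\section{Proofs of the Lemmas}\label{sec-lemmas}

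\begin{proof}[Proof of Lemma \ref{lem-network}]
We represent each constraint by a quadratic $r(\sigma)$ with prescribed values at three or four points.

For a sum $\xi''=\xi+\xi'$, we prescribe
\begin{equation}\label{adder}
r(0)=9\xi',\qquad r(2)=\xi'',\qquad r(3)=\tfrac94\xi,\qquad r(6)=9\xi''.
\end{equation}
The first and third conditions say that $r=\frac14\xi\sigma^2+\xi'(\sigma-3)^2+\beta\sigma(\sigma-3)$ for some real $\beta$. The other two then read $\xi''=\xi+\xi'-2\beta$ and $\xi''=\xi+\xi'+2\beta$. So (\ref{adder}) is solvable exactly when $\xi''=\xi+\xi'$. In that case $\beta=0$ and $r\geq0$ on $\R$.

For a constraint $\xi''\geq\sqrt{\xi^2+\xi'^2}$, we add nonnegative variables $\chi_0,\chi_1,\chi_2$ with
\[\chi_0+\xi'=\xi'',\qquad\chi_1+2\xi=2\xi'',\qquad\chi_2+4\xi=5\xi''+3\xi'.\]
These equations are broken into a bounded number of sums, which are treated as above. We then prescribe $r(i)=\chi_i$ for $i=0,1,2$, which forces
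\[r(\sigma)\,=\,\xi''(1+\sigma^2)-2\xi\sigma-\xi'(1-\sigma^2).\]
The point $(2\sigma,1-\sigma^2)/(1+\sigma^2)$ stays on the unit circle, and it sweeps the first quadrant for $\sigma\in[0,1]$. As $\xi,\xi'\geq0$, nonnegativity of $r$ on $[0,1]$ implies the constraint. Conversely, the constraint implies that $r\geq0$ on $\R$, and in particular that $\chi_i\geq0$.

Number the quadratics by $g=0,\dots,k'-1$, where $k'=O(k)$. Each becomes a quadratic node through the substitution $\sigma=14k's-7g$. The intervals $0\leq\sigma\leq6$ become disjoint subintervals of $[0,\frac12)$.

Represent each variable by a nonempty path of constant nodes joined by links of weight $1$, with a separate node for each use of the variable. Each prescribed value above becomes a link from the quadratic node to such a node, of weight $1$, $\frac32$ or $3$. Let $o$ be a node on the path of $\eta$. Reserve $48$ more nodes on the path of $\lambda$, and join each to a new constant node by a link of weight $1$. These new nodes form $\Pi$. Links between constant nodes are given distinct positions in $(\frac12,\frac34)$ with denominators $O(k)$. Every node lies on at most four links.

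In a solution of the network, the constant nodes carry a solution of $S$ with $\eta=r_o$. This solution determines every $r_i$ linearly, which gives (i). The explicit formulas for $r$ give (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-sixteen}]
By the Alexander--Hirschowitz theorem \cite{ah}, $k$ general double points of the plane impose $\min\{3k,\binom{e+2}2\}$ independent conditions on forms of degree $e$, provided that $e\neq2,4$. For $k=16$ and $e=8$ this number is $45$, the dimension of the whole space. Rational configurations are Zariski dense, so we can choose rational $\zeta_a$ such that the conditions at the points $z_a(1)$ have rank $45$. Some $45\times45$ minor of the conditions at the $z_a(t)$ is then a nonzero polynomial in $t$. It has no root in $(0,t_0]$ when $t_0$ is small, which gives (i).

By continuity, it suffices to prove the invertibility in (ii) at $t=0$ and then to decrease $t_0$. Each $z_a$ satisfies $4x_2>x_1^2$. So the $P_a(\theta):=\Lambda_\theta(z_a)$ are sixteen distinct monic quadratics without real roots, and $H(z_a)\neq0$. Multiplication by $H$ therefore acts invertibly on values and gradients at the $z_a$, and we may omit this factor.

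The value and the partial derivatives of $1/\Lambda_\theta$ at $z_a$ are
\[P_a(\theta)/P_a(\theta)^2,\qquad\theta/P_a(\theta)^2,\qquad-1/P_a(\theta)^2 .\]
The $P_a$ are pairwise coprime, and $P_a,\theta,1$ are linearly independent. By uniqueness of partial fractions, these $48$ rational functions of $\theta$ are linearly independent. They remain so on the infinite set $\Q\cap[\frac34,1]$. Hence this set contains $48$ points at which their evaluation matrix is invertible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-glue}]
Put $A=\max_j\|F_j\|^2$. We first construct, for each pair $j\neq l$, a polynomial $\Sigma_{jl}\geq0$ of degree at most $2d$ such that
\begin{equation}\label{pair}
\Sigma_{jl}\equiv|F_j|^2\pmod{L_j^2},\qquad\Sigma_{jl}\equiv|F_l|^2\pmod{L_l^2}.
\end{equation}
If $j$ and $l$ are not adjacent, then $L_l$ divides $F_j$ and $L_j$ divides $F_l$, and we take $\Sigma_{jl}=|F_j|^2+|F_l|^2$. If they are adjacent, sort the monomials in the coordinates $L_j,L_l$ to write $F_j-\omega F_l=L_j^2U_1+L_l^2U_2$, with $\deg U_1,\deg U_2\leq d-2$. Then take
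\[\Sigma_{jl}\,=\,|F_j-L_j^2U_1|^2\,=\,|\omega F_l+L_l^2U_2|^2 .\]
Passing to these coordinates and back changes norms by moderate factors. So in both cases $\|\Sigma_{jl}\|$ is at most a moderate multiple of $A$.

We now find $v$ by induction. Suppose that $v'$ has degree at most $2d$ and satisfies the congruences (\ref{congruence}) for $j<l$. By (\ref{pair}), the difference $\Delta=|F_l|^2-v'$ lies in $(L_j^2,L_l^2)$ for every $j<l$. No three lines are concurrent, so the ideals $(L_j^2)$ are pairwise comaximal modulo $L_l^2$. Hence $\Delta\equiv RP\pmod{L_l^2}$ for some real $R$, where $P=\prod_{j<l}L_j^2$.

Choose $R$ of least degree. If $\deg RP>2d$, then the leading form of $RP$ is that of $RP-\Delta$, so it is divisible by the leading form of $L_l^2$. No two lines are parallel, so the same is true of the leading form of $R$. Subtracting a multiple of $L_l^2$ would then lower the degree of $R$, a contradiction. Thus $v'+RP$ has degree at most $2d$ and satisfies the congruences for $j\leq l$. This completes the induction.

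The congruences say that $v$ and $\partial v/\partial x_2$ have the same restrictions to line $j$ as $|F_j|^2$ and its derivative. This is a linear system with a matrix of short rationals. As it is solvable, it has a solution whose norm is at most a moderate multiple of $A$.

Finally, let $v$ be any solution of (\ref{congruence}). By (\ref{pair}), $v-\Sigma_{jl}$ is divisible by $L_j^2L_l^2$. The quotient has degree at most $2d-4$. In the coordinates $L_j,L_l$ we see that its norm is at most $B'(\|v\|+A)$, with $B'$ moderate. Since $\Sigma_{jl}\geq0$,
\begin{equation}\label{pairbound}
v\,\geq\,-B'(\|v\|+A)\,L_j^2L_l^2\,J^{d-2}\qquad\mbox{on }\R^2,\mbox{ for all }j\neq l .
\end{equation}

Fix $x\in\R^2$. Lagrange interpolation recovers the coefficients $1,-x_1,x_2$ of $\tau\mapsto\Lambda_\tau(x)$ from any three of the values $L_i(x)$, with moderate multipliers. So among any three indices, one has $L_i(x)^2\geq J(x)/B''$, with $B''$ moderate. Choose $j,l$ for which $|L_j(x)|$ and $|L_l(x)|$ are the two smallest values. This inequality then holds for all the other indices, and therefore
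\[L_j(x)^2L_l(x)^2\,\leq\,(B'')^{m-2}\,\Gamma(x)^2\,J(x)^{2-m}.\]
Substitute this in (\ref{pairbound}). Since $d-m=4$ and $B'(B'')^{m-2}$ is moderate, the lemma follows.
\end{proof}

\end{document}
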